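# Explicit Small Gain Criteria for Networks with Additive Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the gains in a network of input-to-state stable systems are aggregated by maximization, the small gain condition reduces to finitely many inequalities between functions of one variable. We determine when such a reduction exists for summation. We consider finite formulas that are built from the gains by semialgebraic operations, composition, inversion and suprema, and whose intermediate functions have at most $d$ arguments. For every strongly connected graph we prove that such a formula can decide the small gain condition for all $\mathcal K_\infty$ gains if and only if $d$ is at least a combinatorial width of the graph. Thus no exact one-variable criterion exists for three mutually coupled systems, and $N$ mutually coupled systems require $d=\lceil N/2\rceil$. Below the width there is also no formula for an $\Omega$-path or for a decay point as a function of its norm. In contrast, up to any fixed multiplicative margin, finitely many scalar inequalities suffice. Under such a margin we obtain decay points and a global ISS Lyapunov function in a number of steps whose bound is exponential in $N$ but independent of the gains.

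**Keywords:** small gain condition, cycle condition, decay point, ISS Lyapunov function, o-minimal structure

&nbsp;

Small gain theorems derive input-to-state stability (ISS, [21]) of an interconnection from the gains $\gamma_{ij}$ between its parts. The result for two systems [12] was extended to networks in [5, 6]. There the hypothesis is that the gain operator satisfies $\Gamma(s)\not\ge s$ for all nonzero $s\in\mathbb R^N_+$, a condition in $N$ variables.

If the gains are aggregated by maximization, this hypothesis says that the composition of the gains along each cycle is smaller than the identity [5, 13]. Karafyllis and Jiang [13] also gave a finite formula for a point with $\Gamma(s)\le s$. Nothing comparable has been available for sums of nonlinear gains, and the recent survey [11] still contrasts the easily tested cycle condition with the matrix condition, which is hard to verify. Sums can be converted into maxima without loss [4], but the auxiliary functions of the conversion are constructed from an $\Omega$-path, which has to be found first. Reductions by merging subgraphs are studied in [3].

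For this reason Rüffer and Wirth [19] and Geiselhart and Wirth [10] use simplicial homotopy algorithms to search for a *decay point*, that is, a point with $\Gamma(s)\ll s$. The authors of [10] single out maximization and linear gains as the two cases with a known direct solution. This raises the question whether a direct solution for sums has been overlooked or does not exist.

We answer this question for a wide class of formulas. They may use semialgebraic operations, compositions, inverses, suprema and case distinctions, but each intermediate function has at most $d$ arguments (Definition 1.3). The cycle condition is such a formula with $d=1$. To each strongly connected graph $G$ we attach an integer $\operatorname{wd}(G)$, and we prove the following.

* The small gain condition for additive $\mathcal K_\infty$ gains on $G$ is decided by a formula with at most $d$ arguments if and only if $d\ge \operatorname{wd}(G)$. For $d<\operatorname{wd}(G)$ no formula yields an $\Omega$-path, or decay points of every norm, for all gains that satisfy the condition (Theorem 3.7).
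* If a fixed factor, arbitrarily close to one, may be lost in the gains, then one variable suffices for every $G$. A finite family of inequalities indexed by weighted trees replaces the cycle condition. With the same kind of margin there are finite constructions of decay points and of an ISS Lyapunov function (Theorems 4.1, 4.2 and 4.4).

The main work lies in the lower bound. We scale suitable analytic gains until the small gain condition fails at a critical point. A function of few variables can locate only few coordinates of this point. Using Gabrielov's theorem of the complement [9], we show that a formula therefore never uses the gains at all these coordinates simultaneously, and so cannot notice the failure.

Gabrielov's methods were applied by Randriambololona [17] to a different arity question, a subanalytic version of Hilbert's thirteenth problem. Our passage to nonsingular systems of equations follows Wilkie [22]. The width is modelled on branch-width [18], and its role resembles that of treewidth in finite-variable logics [2]. We know of no earlier lower bound on the form of small gain criteria.

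Section 1 introduces the width and the class of formulas, and Section 2 recalls the stability concepts. Section 3 proves the main theorem. Section 4 contains the constructions under a margin, and Section 5 discusses examples, including the biochemical circuit of [10].

## 1 Preliminaries

### 1.1 Notation and conventions

Let $N\ge2$ and $\mathcal N=\{1,\dots,N\}$. Inequalities, maxima and suprema of vectors are taken componentwise, and $v\ll w$ means $v_i<w_i$ for all $i$. We write $e_i$ for the unit vectors, $e=\sum_i e_i$, $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the sum norm. The identity matrix is $\mathrm{Id}$, and $\operatorname{spr}$ is the spectral radius. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_+\to\mathbb R_+$ that vanish at $0$. Its unbounded members form the class $\mathcal K_\infty$.

### 1.2 Gain operators and the width of a graph

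Throughout, $G$ is a strongly connected directed graph on $\mathcal N$ with edge set $E$. Loops are allowed. A *gain matrix on $G$* has entries $\gamma_{ij}\in\mathcal K_\infty$ for $(j,i)\in E$ and $\gamma_{ij}=0$ otherwise. We identify it with the monotone operator
$$\Gamma_i(s)=\sum_{j=1}^N\gamma_{ij}(s_j),\qquad s\in\mathbb R^N_+ .$$
Put $Q(s)=\max\{s,\Gamma(s)\}$. Following paths that start at a largest coordinate of $s$, we find $\rho\in\mathcal K_\infty$ with
$$Q^{N-1}(s)\ge\rho(|s|_1)\,e\qquad\text{for all } s\in\mathbb R^N_+ .\tag{1}$$

Let $P(i)=\{i\}\cup\{j:(j,i)\in E\}$ and $P(C)=\bigcup_{i\in C}P(i)$. For $X\subset\mathcal N$ define
$$X^\circ=\{i:P(i)\subset X\},\qquad \partial X=X\setminus X^\circ,\qquad \delta(X)=|\partial X| .$$
So $\delta(X)$ counts the systems in $X$ that receive an input from outside $X$. Note that $\delta(\mathcal N)=0$.

**Definition 1.1.** For $d\ge1$ let $\mathcal F_d$ be the smallest family of subsets of $\mathcal N$ with the following properties.

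1. It contains the empty set and all singletons.
2. If $X,Y\in\mathcal F_d$ and $\delta(X\cup Y)\le d$, then $X\cup Y\in\mathcal F_d$.

The *width* $\operatorname{wd}(G)$ is the least $d\ge 1$ with $\mathcal N\in\mathcal F_d$.

For $J\subset I\subset\mathcal N$ we put
$$m(J,I)=\min\{\delta(Z):J\subset Z\subset I\}.$$

**Lemma 1.2.** *Let $X,Y\in\mathcal F_d$ and $J\subset I=X\cup Y$. If $m(J,I)\le d$, then there is $Z\in\mathcal F_d$ with $J\subset Z\subset I$.*

**Proof.** Let $Z$ attain the minimum. For each $i$ the indicator of the condition $P(i)\subset B$ is a supermodular function of $B$, so $\delta$ is submodular. For $B\subset I$ this gives
$$\delta(B\cap Z)\le\delta(B)+\delta(Z)-\delta(B\cup Z)\le\delta(B).$$
Intersecting all sets in the constructions of $X$ and $Y$ with $Z$, we see that $X\cap Z$ and $Y\cap Z$ belong to $\mathcal F_d$. Their union is $Z$, and $\delta(Z)\le d$. ∎

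### 1.3 Formulas and tests

We identify $\overline{\mathbb R}=[-\infty,\infty]$ with $[-1,1]$ through $t\mapsto t/(1+|t|)$. Thus semialgebraic functions may have infinite arguments and values. They need not be continuous. Gains are extended by zero to negative arguments, and $\sup\emptyset=-\infty$.

**Definition 1.3.** A *$d$-formula* is a finite expression that assigns to every gain matrix on $G$ a function $\mathbb R^n\to\overline{\mathbb R}$, where $0\le n\le d$, and is generated by two rules.

1. Each gain $\gamma_{ij}$ is a $d$-formula in one variable.
2. Let $a,b,n\le d$. Let $f$ and $g$ be finite, possibly empty, tuples of $d$-formulas in $a$ and $b$ variables, respectively. Let $\Phi$ be a semialgebraic function that does not depend on the gains. Then
$$h(t)=\sup_{u\in\mathbb R^a,\ v\in\mathbb R^b}\Phi\big(t,u,v,f(u),g(v)\big),\qquad t\in\mathbb R^n,\tag{2}$$
is a $d$-formula.

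A *$d$-test* is a $d$-formula without variables. It *accepts* a gain matrix if its value is positive.

**Remark 1.4.** (i) Constraints in (2) are imposed by giving $\Phi$ the value $-\infty$ where they fail. The constraint $u=t$ yields all pointwise semialgebraic operations, such as sums, differences, products, maxima and case distinctions. The constraints $v=t$, $u=g(v)$ yield compositions. Generalized inverses $\sup\{u:f(u)\le t\}$, monotone envelopes, Legendre transforms and infimal convolutions are also of the form (2), up to signs. So are quantifiers, since $\Phi$ may be an indicator function. There is no bound on the length of a formula.

(ii) Any Boolean combination of conditions "$f(t)<g(t)$ for all $t>0$", with $1$-formulas $f,g$, is a $1$-test. This includes the cycle condition.

(iii) Some restriction on $\Phi$ is necessary. If all continuous functions were admitted, a space-filling curve would turn any condition on $\mathbb R^N_+$ into a condition in one variable.

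## 2 Input-to-state stability and small gain conditions

Consider the network
$$\dot x_i=f_i(x_1,\dots,x_N,u),\qquad x_i\in\mathbb R^{n_i},\quad i\in\mathcal N,\tag{3}$$
where $f=(f_1,\dots,f_N)$ is continuous and locally Lipschitz in $x$, locally uniformly in $u$. An *ISS Lyapunov function* for (3) is a continuous function $V$ that is locally Lipschitz off the origin, lies between two $\mathcal K_\infty$ functions of $\|x\|$, and satisfies
$$V(x)\ge\gamma(\|u\|)\ \Longrightarrow\ \nabla V(x)f(x,u)\le-\alpha(\|x\|)$$
for almost all $x$ and all $u$. Here $\gamma\in\mathcal K$, and $\alpha$ is continuous and positive definite.

For the subsystems we assume locally Lipschitz functions $V_i$, each lying between two $\mathcal K_\infty$ functions of $\|x_i\|$, such that for almost all $x$ and all $u$
$$V_i(x_i)\ge\sum_j\gamma_{ij}(V_j(x_j))+\gamma_{iu}(\|u\|)\ \Longrightarrow\ \nabla V_i(x_i)f_i(x,u)\le-\alpha_i(\|x_i\|).\tag{4}$$
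Here $\gamma_{iu}\in\mathcal K\cup\{0\}$, and $\alpha_i$ is continuous and positive definite.

The *small gain condition* is
$$\Gamma(s)\not\ge s\qquad\text{for all } s\in\mathbb R^N_+\setminus\{0\}.\tag{SGC}$$
By an *$\Omega$-path* we mean $\sigma\in\mathcal K_\infty^N$ with $\Gamma(\sigma(t))\ll\sigma(t)$ for all $t>0$. The usual Lipschitz requirements are omitted, which only strengthens our negative result. The standard theory [5, 6, 20] obtains from (SGC) decay points of every norm and an $\Omega$-path, and then uses $\max_i\sigma_i^{-1}(V_i(x_i))$ as a Lyapunov function.

## 3 Exact small gain tests

In Section 3.1 we construct a test for $d\ge\operatorname{wd}(G)$. The lower bound is prepared in Sections 3.2 and 3.3 and completed in Section 3.4.

### 3.1 Elimination of interior vertices

**Proposition 3.1.** *If $\mathcal N\in\mathcal F_d$, then some $d$-test accepts exactly the gain matrices on $G$ that satisfy* (SGC).

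**Proof.** For nonempty $X\subset\mathcal N$ and $u\in\mathbb R_+^{\partial X}$ let
$$S_X(u)=\{s\in\mathbb R^N_+:\ s_i=0\ (i\notin X),\ \ s_i=u_i\ (i\in\partial X),\ \ s_i\le\Gamma_i(s)\ (i\in X^\circ)\},$$
and let $F_X(u)=\sup S_X(u)$. The set $S_X(u)$ is nonempty, closed, and closed under maxima. Hence it contains $F_X(u)$ whenever this vector is finite. We have $F_{\{j\}}(u)=ue_j$, and (SGC) is equivalent to $F_{\mathcal N}=0$.

Under (SGC) every $F_X(u)$ is finite. Otherwise we could choose $0\ne s\in S_X(u)$ so large that $\Gamma_i(\rho(|s|_1)e)\ge u_i$ for all $i\in\partial X$. Let $x=Q^{N-1}(s)$. Each coordinate satisfies $x_i=s_i$ or $x_i\le\Gamma_i(x)$. Moreover $s\le\Gamma(x)$, by (1) and the definition of $S_X(u)$. So $x\le\Gamma(x)$, a contradiction.

Now let $Z=X\cup Y$, where $F_X$ and $F_Y$ are finite everywhere. We claim that
$$F_Z(t)=\sup\big\{s\in S_Z(t):\ s=\max\{F_X(u),F_Y(v)\}\text{ for some }u,v\ge0\big\}.\tag{5}$$
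Given $s'\in S_Z(t)$, let $u$ and $v$ be its restrictions to $\partial X$ and $\partial Y$. Then $s=\max\{F_X(u),F_Y(v)\}\ge s'$. Suppose that $s_i>s'_i$, say $s_i=F_X(u)_i$. Then $i\in X^\circ\subset Z^\circ$ and $s_i\le\Gamma_i(F_X(u))\le\Gamma_i(s)$. The remaining coordinates inherit their constraints from $s'$. So $s\in S_Z(t)$, which proves (5).

For $s$ as in (5) we have $\gamma_{ij}(s_j)=\max\{\gamma_{ij}(F_X(u)_j),\gamma_{ij}(F_Y(v)_j)\}$. Therefore each coordinate of (5) has the form (2). Applying (5) along a construction of $\mathcal N$ in $\mathcal F_d$ defines finitely many $d$-formulas. Let the test accept if all of them are finite on their nonnegative orthants and the last one is zero.

If (SGC) holds, or if the test accepts, induction shows that these formulas equal the functions $F_X$. Hence the two statements are equivalent. ∎

### 3.2 A family of critical gains

Call a position $(i,j)$ of a matrix *admissible* if $j\in P(i)$. The *term rank* of a submatrix is the largest number of admissible positions in it with no two in the same row or column. We fix a nonnegative matrix $A=(a_{ij})$, positive exactly for $(j,i)\in E$, such that $Ae=e$ and

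$$\text{each submatrix of }\mathrm{Id}-A\text{ that omits a row has rank equal to its term rank.}\tag{6}$$

Such a matrix exists. A minor of full term rank is a nonzero polynomial in the $a_{ij}$, because different matchings use different sets of off-diagonal positions. If the minor omits a row, it is nonzero on a dense open subset of the matrices with the given pattern and $\operatorname{spr}A=1$. Indeed, its rows can be perturbed freely, and rescaling the omitted row restores the spectral radius. Finally, a positive diagonal similarity gives $Ae=e$ and preserves (6).

Let $g(r)=r-\kappa(r-1)^2$ with $0<\kappa\le\frac14$. Let $\mathcal B$ be the separable Banach space of tuples $(\gamma_{ij})_{(j,i)\in E}$ of real power series $\sum c_\nu r^\nu$ with $\sum|c_\nu|3^\nu<\infty$. Put $\Gamma^0=(a_{ij}g)\in\mathcal B$.

A tuple near $\Gamma^0$ defines a gain matrix as follows. We restrict each series to $[\frac12,2]$ and continue it so that $\gamma_{ij}(r)/r$ is constant on $(0,\frac12]$ and on $[2,\infty)$. The function $g$ is continued in the same way. Derivatives always refer to the power series.

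**Lemma 3.2.** *If $\kappa$ is small, there is an open neighborhood $\mathcal O$ of $\Gamma^0$ on which the equations*
$$s=\theta\,\Gamma(s),\qquad \operatorname{spr}\big(\theta\,\Gamma'(s)\big)=1\tag{7}$$
*have a nonsingular solution $(\theta^*,s^*)\in(0,\infty)\times(\frac12,2)^N$. It depends smoothly on $\Gamma$, equals $(1,e)$ at $\Gamma^0$, and has the following properties.*

1. *For $\theta>0$, the matrix $\theta\Gamma$ satisfies* (SGC) *if and only if $\theta<\theta^*$.*
2. *The operator $\theta^*\Gamma$ has no decay point of norm $\|s^*\|$.*

**Proof.** At $(\Gamma^0,1,e)$ the first equation linearizes to $(\mathrm{Id}-A)\dot s=\dot\theta e$. Multiplication by the left Perron vector gives $\dot\theta=0$, and hence $\dot s=\tau e$. The linearized second equation then reads $-2\kappa\tau=0$. So the implicit function theorem applies.

*Property 1.* For $\theta\ge\theta^*$ the point $s^*$ violates (SGC). Let
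$$T=\{(\theta,s):0<\theta\le\theta^*,\ s\in\mathbb R^N_+\setminus\{0\},\ \theta\Gamma(s)\ge s\}.$$
As $\Gamma\to\Gamma^0$, the ratios $\gamma_{ij}/(a_{ij}g)$ tend to $1$ uniformly on $(0,\infty)$. For $(\theta,s)\in T$ the number $\mu=\max_is_i$ therefore satisfies $\mu\le(1+o(1))\theta g(\mu)$. We have $g(r)/r\le1$, and this ratio is bounded away from $1$ outside every neighborhood of $r=1$. Hence $\theta\to1$ and $\mu\to1$, uniformly on $T$.

The inequalities $s_i\le(1+o(1))\sum_ja_{ij}s_j$ and $s_j\le\mu$ now pass closeness to $1$ from a vertex to its in-neighbors. So $T$ shrinks to $(1,e)$, and $T$ is compact if $\mathcal O$ is small.

Take $(\theta,s)\in T$ with minimal $\theta$, and let $C=\{i:\theta\Gamma_i(s)=s_i\}$. There is no $v$ with $((\theta\Gamma'(s)-\mathrm{Id})v)_i>0$ for all $i\in C$, since moving $s$ along $v$ would allow us to decrease $\theta$. The proper principal submatrices of $\theta\Gamma'(s)-\mathrm{Id}$ are invertible, by (6) and continuity. Thus $C=\mathcal N$. If $\operatorname{spr}(\theta\Gamma'(s))\ne1$, the Perron vector or its negative would be such a $v$. So $(\theta,s)$ solves (7), and local uniqueness gives $\theta=\theta^*$.

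*Property 2.* Put $A^*=\theta^*\Gamma'(s^*)$. We have $|g(r)-r|\le\kappa(r-1)^2$ on $\mathbb R_+$. For small $\mathcal O$, each $\theta^*\gamma_{ij}$ therefore differs from its tangent at $s_j^*$ by at most $2\kappa(r-s_j^*)^2$. On $[\frac12,2]$ this follows from the second derivative, and elsewhere from the linear continuation.

Suppose that $s^*+z$ is a decay point of $\theta^*\Gamma$ with norm $\|s^*\|$. Then $(\mathrm{Id}-A^*)z\ge-2\kappa\|z\|^2e$. The left Perron vector of $A^*$ is strictly positive and annihilates the left side. Hence
$$\|(\mathrm{Id}-A^*)z\|\le C_1\kappa\|z\|^2 .$$
Equality of the norms excludes $z\gg0$ and $z\ll0$, whereas the kernel of $\mathrm{Id}-A^*$ is spanned by a strictly positive vector. Therefore $\|z\|\le C_2\|(\mathrm{Id}-A^*)z\|$. For small $\mathcal O$ the constants $C_1,C_2$ depend only on $A$. Since $\|z\|\le4\sqrt N$, a small $\kappa$ forces $z=0$. But $s^*$ is not a decay point. ∎

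The derivative $(\dot\theta,\dot s)$ of $(\theta^*,s^*)$ in a direction $\eta\in\mathcal B$ depends only on the numbers $\eta_{ij}(s_j^*)$ and $\eta_{ij}'(s_j^*)$. The next lemma describes how the critical point can be moved while the columns $j\in I$ of the gain matrix stay fixed.

**Lemma 3.3.** *After shrinking $\mathcal O$, the following holds. For all $J\subset I\subsetneq\mathcal N$ there is $J_0\subset J$ with $|J_0|=m(J,I)$ such that, at every $\Gamma\in\mathcal O$, the vector $(\dot\theta,\dot s_{J_0})$ takes all values in $\mathbb R\times\mathbb R^{J_0}$ as $\eta$ ranges over the directions with $\eta_{ij}=0$ for $j\in I$.*

**Proof.** Surjectivity is an open condition, so it suffices to consider $\Gamma^0$. The linearization of (7) consists of the equations
$$\big((\mathrm{Id}-A)\dot s\big)_i-\dot\theta=\sum_j\eta_{ij}(1),\qquad i\in\mathcal N,\tag{8}$$
and one more equation, in which every $\eta'_{ij}(1)$ with $(j,i)\in E$ has a nonzero coefficient.

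Every $(\dot\theta,\dot s_I)$ that solves (8) with zero right side for $i\in I^\circ$ is attained. To see this, use (8) to define $\dot s_i$ for those $i\notin I$ whose in-neighbors all lie in $I$, and set the other missing coordinates to zero. Each remaining equation in (8) contains a free number $\eta_{ij}(1)$ with $j\notin I$. The last equation contains a free number $\eta'_{ij}(1)$ with $j\notin I$.

The principal submatrix of $\mathrm{Id}-A$ on $I^\circ$ is invertible. So one of these solutions has $\dot\theta=1$, and those with $\dot\theta=0$ form a space of dimension $\delta(I)$. Let $L$ be the projection of this space to $\mathbb R^J$. Let $k$ be the rank of the submatrix with rows $I^\circ$ and columns $I\setminus J$. Then
$$\dim L=\delta(I)-(|I\setminus J|-k)=|J|-|I^\circ|+k .$$
By (6) and König's matching theorem, $k=|I^\circ|-|C|+|P(C)\setminus J|$ for some $C\subset I^\circ$. Since $C\subset(J\cup P(C))^\circ$, we obtain
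$$\dim L=|J\cup P(C)|-|C|\ge\delta(J\cup P(C))\ge m(J,I).$$
Now choose $m(J,I)$ coordinates onto which $L$ projects surjectively. ∎

### 3.3 Definable sets and the critical point

Fix a finitely generated subfield $\mathbb K\subset\mathbb R$. Let $\Gamma\in\mathcal O$ and $I\subset\mathcal N$. An *$I$-function of column $j$* is a restriction
$$\varphi=\gamma_{ij}^{(\nu)}\big|_{[p,q]},\qquad \nu\ge0,\quad p,q\in\mathbb Q\cap[\tfrac12,2],$$
where we require that $s_j^*\notin[p,q]$ if $j\notin I$. A set is *$I$-definable* if it is first-order definable in the ordered field $\mathbb R$ from the $I$-functions and constants in $\mathbb K$. No other real parameters are allowed. Thus only the columns in $I$ may be used at the critical point.

We need two published results.

* These structures are o-minimal, being reducts of the real field with restricted analytic functions [7]. We use the following consequences [8]. Definable subsets of $\mathbb R$ have finite boundary. Dimension does not increase under definable maps or closure. A definable family of nonempty sets has a definable choice function, without new parameters.
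* The real ordered field, expanded by the restrictions to the unit cube of a family of functions that are analytic near the cube, is model complete if the family is closed under differentiation. That is, every formula is equivalent to an existential one. This is Gabrielov's theorem [9].

Rational intervals can be rescaled to $[0,1]$, and adding constants preserves model completeness. Together with the Tarski–Seidenberg theorem, this shows that every $I$-definable set is a finite union of sets
$$\Big\{z:\ \exists\, y\in\prod_{l=1}^k[p_l,q_l]\ \text{ with }\ \big(z,y,\varphi_1(y_1),\dots,\varphi_k(y_k)\big)\in\Sigma\Big\}.\tag{9}$$
Here $\varphi_l$ is an $I$-function on $[p_l,q_l]$, and $\Sigma$ is semialgebraic over $\mathbb K$.

**Proposition 3.4.** *There is $\Gamma\in\mathcal O$ such that, for all $J\subset I\subsetneq\mathcal N$, every $I$-definable set containing $(\theta^*,s_J^*)$ has dimension at least $1+m(J,I)$.*

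**Proof.** Take $J_0$ from Lemma 3.3 and put $\xi(\Gamma)=(\theta^*,s^*_{J_0})$. After projecting, it suffices to show that every $I$-definable set containing $\xi(\Gamma)$ has nonempty interior.

*Choice of $\Gamma$.* Fix edges $(j_l,i_l)$, $l=1,\dots,k$. Let $\mathcal R$ be the ring of polynomials over $\mathbb K$ in the coordinates of $z\in\mathbb R\times\mathbb R^{J_0}$, in $y_1,\dots,y_k$, and in the values $\gamma^{(\nu)}_{i_lj_l}(y_l)$, $\nu\ge0$, of the power series. This ring is countable and closed under partial differentiation.

For $H\in\mathcal R^r$ consider the open set of triples $(\Gamma,z,y)$, with $\Gamma\in\mathcal O$ and $|y_l|<3$, that satisfy
$$\operatorname{rank}D_{(z,y)}H=r,\qquad y_l\ne s^*_{j_l}\ \text{ whenever } j_l\notin I .\tag{10}$$
On this set the smooth map
$$\Psi(\Gamma,z,y)=\big(H(\Gamma,z,y),\,z-\xi(\Gamma)\big)$$
is a submersion. Indeed, take $\eta_{ij}=0$ for $j\in I$. For $j\notin I$, Hermite interpolation gives polynomials $\eta_{ij}$ that vanish to any desired order at the points $y_l$ with $j_l=j$ and have arbitrary value and derivative at $s_j^*$. Such directions leave $H$ unchanged to first order, and by Lemma 3.3 they move $\xi$ arbitrarily. The directions in $(z,y)$ move $H$ arbitrarily.

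The parametric transversality theorem [1, Theorem 19.1] now shows that $0$ is a regular value of $\Psi(\Gamma,\cdot)$ for a residual set of $\Gamma\in\mathcal O$. There are only countably many choices of $I$, $J$, the edges and $H$. By Baire's theorem we can fix one $\Gamma$ that works for all of them.

*Definable sets.* Let $S$ be $I$-definable with $\xi\in S$. By (9) there are a ring $\mathcal R$ as above and a set $T$, given by equations and strict inequalities in $\mathcal R$, with the following properties. The projection of $T$ lies in $S$, and $T$ contains a point $\zeta=(\xi,y)$ that satisfies the second condition in (10).

Choose $H_1,\dots,H_r\in\mathcal R$ that vanish at $\zeta$ and have independent gradients there, with $r$ maximal. Near $\zeta$ they define an analytic manifold $\mathcal M$. Cramer's rule gives vector fields with coefficients in $\mathcal R$ that are tangent to $\mathcal M$ and span its tangent space at $\zeta$.

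Let $F\in\mathcal R$ vanish at $\zeta$. By the maximality of $r$, its derivatives along these fields vanish at $\zeta$. They belong to $\mathcal R$, so the argument can be repeated, and all iterated derivatives vanish at $\zeta$. By analyticity, $F$ vanishes on $\mathcal M$ near $\zeta$. Consequently $\mathcal M\subset T$ near $\zeta$.

Since $0$ is a regular value of $\Psi(\Gamma,\cdot)$, the projection of $\mathcal M$ to the $z$-space is a submersion at $\zeta$. Hence $S$ contains a neighborhood of $\xi$. ∎

### 3.4 The main theorem

Let $d<\operatorname{wd}(G)$, so that $X\cup Y\ne\mathcal N$ for all $X,Y\in\mathcal F_d$. Fix a $d$-test. Choose $\mathbb K$ so that all its functions $\Phi$ are defined over $\mathbb K$, and take $\Gamma$ from Proposition 3.4.

Call a set $S\subset\mathbb R\times\mathbb R^n$ *split* if there is a rational open interval $U\ni\theta^*$ such that $S\cap(U\times\mathbb R^n)$ is a finite union of sets, each of which is $Z$-definable for some $Z\in\mathcal F_d$. A map is split if its graph is. Finite unions of split sets are split.

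**Lemma 3.5.** *Let $X,Y\in\mathcal F_d$. Every $(X\cup Y)$-definable set $S\subset\mathbb R\times\mathbb R^n$ of dimension at most $d+1$ is split.*

**Proof.** Put $I=X\cup Y$. We may assume that $S$ has the form (9). Let $y(z)$ be an $I$-definable choice of $y$ for $z\in S$, and let $\theta(z)$ be the first coordinate of $z$.

Call $J\subset I$ *large* if no $Z\in\mathcal F_d$ satisfies $J\subset Z\subset I$. Let $J$ be large, and choose indices $l(j)$, $j\in J$, such that $\varphi_{l(j)}$ has column $j$. The closure of
$$\big\{\big(\theta(z),(y_{l(j)}(z))_{j\in J}\big):z\in S\big\}\tag{11}$$
is $I$-definable and has dimension at most $d+1$. Lemma 1.2 gives $m(J,I)>d$. By Proposition 3.4, this closure does not contain $(\theta^*,s_J^*)$.

There are finitely many sets (11). So we can choose rational open intervals $U\ni\theta^*$ and $U_j\ni s_j^*$ such that each of these sets is disjoint from the corresponding box $U\times\prod_{j\in J}U_j$. For $z\in S$ with $\theta(z)\in U$, the set
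$$\{j\in I:\ y_l(z)\in U_j\text{ for some }\varphi_l\text{ of column }j\}$$
is then not large.

For $Z\in\mathcal F_d$ with $Z\subset I$, define $S_Z\subset S$ by adding to (9) the conditions $y_l\notin U_j$ for all $\varphi_l$ of a column $j\in I\setminus Z$. The set $[p_l,q_l]\setminus U_j$ consists of at most two closed rational intervals, and these avoid $s_j^*$. So $S_Z$ is $Z$-definable. By the previous paragraph, the sets $S_Z$ cover the part of $S$ over $U$. ∎

**Proposition 3.6.** *The test gives the same answer for all $\theta\Gamma$ with $\theta$ in a neighborhood of $\theta^*$.*

**Proof.** We evaluate each subformula at $\theta\Gamma$ and regard it as a function of $(\theta,t)$. We show by induction that all these functions are split.

First, a finite tuple of split functions of $(\theta,t)$, where $t\in\mathbb R^n$ and $n\le d$, is split. It suffices to join two split tuples. Near $\theta^*$, the graph of the joint tuple is a finite union of $(X\cup Y)$-definable sets with $X,Y\in\mathcal F_d$. Each of them is the graph of a partial function of at most $d+1$ variables, so Lemma 3.5 applies.

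The function $\theta\gamma_{ij}(t)$ is $\{j\}$-definable and hence split. Now let $h$ be given by (2). Near $\theta^*$, write the graphs of the tuples $f$ and $g$ as $\bigcup_XS_X$ and $\bigcup_YS'_Y$. Here $X$ and $Y$ range over $\mathcal F_d$, the set $S_X$ is $X$-definable, and $S'_Y$ is $Y$-definable. Then $h=\max_{X,Y}h_{XY}$ near $\theta^*$, where
$$h_{XY}(\theta,t)=\sup\{\Phi(t,u,v,\bar f,\bar g):(\theta,u,\bar f)\in S_X,\ (\theta,v,\bar g)\in S'_Y\}.$$
Each $h_{XY}$ is $(X\cup Y)$-definable, and so it is split by Lemma 3.5. The tuple of all $h_{XY}$ is therefore split, and so is its maximum. This completes the induction.

It follows that, near $\theta^*$, the set of accepted $\theta$ is a finite union of $Z$-definable subsets of $\mathbb R$ with $Z\ne\mathcal N$. The boundary of such a subset is finite and $Z$-definable. By Proposition 3.4 with $J=\emptyset$, it does not contain $\theta^*$. ∎

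These results combine to give the main theorem.

**Theorem 3.7.** *Let $G$ be a strongly connected graph with $N\ge2$ vertices, and let $d\ge1$.*

1. *There is a $d$-test that accepts exactly the gain matrices on $G$ satisfying* (SGC) *if and only if $d\ge\operatorname{wd}(G)$.*
2. *If $d<\operatorname{wd}(G)$, no tuple $w$ of $d$-formulas in one variable has the property that $w(r)$ is a decay point of norm $r$ for every $r>0$ and every gain matrix on $G$ satisfying* (SGC).
3. *If $d<\operatorname{wd}(G)$, no tuple of $d$-formulas gives an $\Omega$-path for every gain matrix on $G$ satisfying* (SGC).

**Proof.** The first statement follows from Proposition 3.1, Proposition 3.6 and property 1 of Lemma 3.2.

Suppose that $w$ exists as in the second statement. The assertion "for every $r>0$, the vector $w(r)$ is a decay point of norm $r$" is a $d$-test. Let $\Gamma$ be chosen for this test as above. By Lemma 3.2, the test accepts $\theta\Gamma$ for $\theta<\theta^*$ and rejects $\theta^*\Gamma$. This contradicts Proposition 3.6.

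Finally, a formula $\sigma$ for an $\Omega$-path would give such a $w$ through $w_i(r)=\sup\{\sigma_i(t):t\ge0,\ \|\sigma(t)\|=r\}$. ∎

**Remark 3.8.** For sums one often assumes the strong condition that $\Gamma\circ\operatorname{diag}(\mathrm{id}+\alpha)$ satisfies (SGC) for some $\alpha\in\mathcal K_\infty$, see [4, 5]. For $\theta<\theta^*$ the matrix $\theta\Gamma$ satisfies it with a linear $\alpha$. So for $d<\operatorname{wd}(G)$, every $d$-test that is sufficient for (SGC) rejects some matrix that satisfies the strong condition.

## 4 Explicit constructions under a margin

The gains in the lower bound are arbitrarily close to critical. We now show that a margin fixed in advance changes the situation on every graph. Fix $\lambda>1$ and an integer $M$ with
$$\lambda^M\ge\frac{N\lambda^2}{\lambda-1}.\tag{12}$$

### 4.1 A tree condition

Choose a subtree of $G$ whose edges point away from its root, and denote the parent of a vertex $j$ by $\pi(j)$. Choose exponents $k_j\in\{0,\dots,M\}$ for the vertices other than the root. The associated *tree curve* $\tau$ is defined by
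$$\tau_{\mathrm{root}}(t)=t,\qquad \tau_j(t)=\lambda^{k_j}\gamma_{j\pi(j)}\big(\tau_{\pi(j)}(t)\big),$$
and $\tau_j=0$ outside the tree. There are finitely many such choices, and they do not depend on the gains. Hence the following condition is a $1$-test:
$$\lambda^2\,\Gamma(\tau(t))\not\ge\tau(t)\qquad\text{for all tree curves }\tau\text{ and all }t>0.\tag{13}$$

**Theorem 4.1.** *If $\lambda^2\Gamma$ satisfies* (SGC)*, then* (13) *holds. If* (13) *holds, then $\Gamma$ satisfies* (SGC).

**Proof.** The first statement is clear. For the second, suppose that $\Gamma(s)\ge s\ne0$. We modify a vector $x$, initially equal to $s$, and divide the support of $s$ into three sets $R$, $T$ and $D$. Initially $T=D=\emptyset$. We maintain the following properties.

* We have $x_j=s_j$ on $R$ and $x_j=0$ outside $R\cup T$.
* If $T\ne\emptyset$, then on $T$ the vector $x$ agrees with a point of a tree curve with vertex set $T$. Moreover $x_j\le\lambda^2\Gamma_j(x)$ for $j\in T$.
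* For $j\in R$ we have $\Gamma_j(x)\ge(1-|D|\lambda^{-M})s_j$. By (12) this implies $s_j\le\lambda\Gamma_j(x)$.

While $R\ne\emptyset$, perform the first applicable step.

1. If $T=\emptyset$, move any vertex from $R$ to $T$ and make it the root.
2. If $s_j\le\lambda^M\gamma_{jl}(x_l)$ for some $j\in R$ and $l\in T$, take the least $k\ge0$ with $s_j\le\lambda^k\gamma_{jl}(x_l)$. Raise $x_j$ to $\lambda^k\gamma_{jl}(x_l)$ and move $j$ to $T$ with parent $l$.
3. Otherwise set $x_l=0$ for all $l\in T$ and move all of $T$ to $D$.

In step 2 the new value is at most $\max\{\gamma_{jl}(x_l),\lambda s_j\}\le\lambda^2\Gamma_j(x)$, and raising $x_j$ preserves the other inequalities. In step 3 each removed vertex contributed less than $\lambda^{-M}s_j$ to $\Gamma_j(x)$ for $j\in R$. So the three properties persist.

Steps 1 and 2 shrink $R$, and step 3 is always followed by step 1. The procedure therefore ends with $R=\emptyset$ and $T\ne\emptyset$. Then $x$ violates (13). ∎

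### 4.2 A finite construction of decay points

For $r>0$ let $\lceil r\rceil_\lambda$ be the least integer power of $\lambda$ that is at least $r$, and put $\lceil0\rceil_\lambda=0$. We apply this componentwise, and call the vectors that it fixes *grid points*. Consider the iteration
$$x^0=\lceil s\rceil_\lambda,\qquad x^{k+1}=\max\big\{x^k,\lceil\lambda^2\Gamma(x^k)\rceil_\lambda\big\}.\tag{14}$$
Without the factor and the rounding, this is the iteration of $Q$. It is finite in the maximization case [13], and its limit is used for general operators in [14, 15]. The estimate below is related to the boundedness arguments of [4, 5]. The new point is a bound on the number of steps that does not involve the gains.

**Theorem 4.2.** *Assume that $\lambda^4\Gamma$ satisfies* (SGC)*, and let $s\in\mathbb R_+^N\setminus\{0\}$. Then* (14) *becomes stationary after fewer than $(M+1)^N$ steps. Its final value $c(s)$ is the least grid point $x\ge s$ with $\lambda^2\Gamma(x)\le x$. This point is a decay point, and*
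$$c(s)\ge\rho(|c(s)|_1)\,e,\qquad c_i(s)=\lceil s_i\rceil_\lambda\ \text{ for some } i.\tag{15}$$

**Proof.** Once a coordinate has changed, it satisfies $x_i\le\lambda^3\Gamma_i(x)$ at all later times.

Consider a finite run of consecutive steps, each of which changes the vector. Let $R$ be the set of coordinates changed during the run. Let $x$ be the vector at its end, and let $x_R$ be obtained by setting the coordinates outside $R$ to zero. By assumption there is $j\in R$ with $x_j>\lambda^4\Gamma_j(x_R)$. The number $b=\sum_{l\notin R}\gamma_{jl}(x_l)$ is constant during the run, and
$$x_j\le\lambda^3\Gamma_j(x_R)+\lambda^3b<x_j/\lambda+\lambda^3b .$$
Thus $b>0$ and $x_j<\lambda^4b/(\lambda-1)\le\lambda^{M+2}b$.

After the first step of the run, coordinate $j$ is at least $\lambda^2b$. Every later change multiplies it by at least $\lambda$. So it changes at most $M$ times, and these changes cut the run into at most $M+1$ runs that involve fewer coordinates. If $L(n)$ is the supremum of the lengths of runs with $|R|\le n$, we obtain
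$$L(n)+1\le(M+1)\big(L(n-1)+1\big),\qquad L(0)=0 .$$
This proves the bound on the number of steps.

The final value satisfies $\lambda^2\Gamma(c(s))\le c(s)$. By induction, every grid point $x\ge s$ with this property dominates all iterates. Since $Q(c(s))=c(s)$, inequality (1) gives the first part of (15). In particular $c(s)\gg0$, so $c(s)$ is a decay point. If all coordinates had changed, we would have $c(s)\le\lambda^3\Gamma(c(s))$, contrary to the assumption. ∎

**Remark 4.3.** Rounding is not semialgebraic. One may instead replace $x_i$ by $\lambda^3\Gamma_i(x)$ whenever $x_i<\lambda^2\Gamma_i(x)$, simultaneously for all such $i$. The counting argument is unchanged. Starting from $te$ with $t>0$, this gives a $1$-formula for a decay point that dominates $te$, under the assumption of Theorem 4.2.

### 4.3 An explicit ISS Lyapunov function

Under the assumption of Theorem 4.2, put $c(0)=0$ and
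$$W(s)=\int_0^1|c(\lambda^ts)|_1\,dt .$$
The integrand is a step function with at most $N+1$ steps. So $W(s)$ is a finite sum, obtained from at most $(N+1)(M+1)^N$ evaluations of $\Gamma$.

**Theorem 4.4.** *Assume* (4) *with a gain matrix $\Gamma$ on $G$ such that $\lambda^4\Gamma$ satisfies* (SGC)*. Then*
$$V(x)=W\big(V_1(x_1),\dots,V_N(x_N)\big)$$
*is a global ISS Lyapunov function for* (3).

**Proof.** By (15),
$$|s|_1\le W(s)\le\rho^{-1}(\lambda^2|s|_1).\tag{16}$$
This gives the required $\mathcal K_\infty$ bounds for $V$.

For $s\gg0$ let $y_i=\log_\lambda s_i$. For $v\in\mathbb Z^N$ write $\lambda^v=(\lambda^{v_i})_i$ and $\omega(v)=|c(\lambda^v)|_1$. The map $c$ is monotone by its minimality property, so $\omega$ is monotone. We have
$$W(s)=\int_0^1\omega(\lceil y+te\rceil)\,dt .$$
This is the Lovász extension [16] of a shift of $\omega$. It is continuous in $y$ and affine on each simplex of the $K_1$-triangulation used in [10]. These simplices are obtained by fixing the integer parts of the $y_i$ and the order of their fractional parts.

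In the interior of a simplex the slopes are
$$p_i=\frac{\partial W}{\partial y_i}=\omega(v^i+e_i)-\omega(v^i)\ge0,\qquad v^i=\big\lceil y+(\lceil y_i\rceil-y_i)e\big\rceil .$$
Here $v^i\ge\lceil y\rceil$ and $v^i_i=\lceil y_i\rceil$. The slopes add up to $\omega(\lceil y\rceil+e)-\omega(\lceil y\rceil)$. The coordinate singled out in (15) grows by at least the factor $\lambda$ from $c(s)$ to $c(\lambda s)$. Hence
$$\sum_ip_i\ge(\lambda-1)\rho(|s|_1).\tag{17}$$

If $c_i(\lambda^{v^i})>\lambda^{v^i_i}$, minimality gives $c(\lambda^{v^i+e_i})=c(\lambda^{v^i})$, and so $p_i=0$. Thus $p_i>0$ implies $c_i(\lambda^{v^i})=\lceil s_i\rceil_\lambda\le\lambda s_i$. Since $c(\lambda^{v^i})\ge s$, Theorem 4.2 yields
$$p_i>0\ \Longrightarrow\ s_i\ge\lambda\Gamma_i(s)\ \text{ and }\ s_i\ge\lambda^{-1}\rho(|s|_1).\tag{18}$$
By continuity, (17) and (18) hold on the closed simplex.

Near a nonzero boundary point of $\mathbb R^N_+$, the function $W$ does not depend on the coordinates that vanish at this point. This follows from minimality and the first part of (15). So $W$ is locally Lipschitz on $\mathbb R^N_+\setminus\{0\}$, and $V$ is locally Lipschitz off the origin.

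Now let $s_i=V_i(x_i)$. By (16) there is $\gamma\in\mathcal K_\infty$ such that $V(x)\ge\gamma(\|u\|)$ implies
$$(\lambda-1)\lambda^{-2}\rho(|s|_1)\ge\max_i\gamma_{iu}(\|u\|).$$
By (18), the premise of (4) then holds for every $i$ with $p_i>0$.

For almost all $x$ we have $s\gg0$, and $V$ and all $V_i$ are differentiable. A directional derivative of a piecewise affine function is given by the slopes of some adjacent simplex. With these slopes,
$$\nabla V(x)f(x,u)=\sum_i\frac{p_i}{s_i\ln\lambda}\nabla V_i(x_i)f_i(x,u)\le-\sum_i\frac{p_i\,\alpha_i(\|x_i\|)}{s_i\ln\lambda}.$$
By (17) and (18), the right side is bounded above by a negative constant on each compact set of nonzero states. It is therefore at most $-\alpha(\|x\|)$ for some continuous, positive definite $\alpha$. ∎

## 5 Examples

### 5.1 The width of some networks

Suppose that all cycles other than loops pass through one vertex. Start with this vertex and add the others in a topological order. Only the first vertex is ever on the boundary, so $\operatorname{wd}(G)=1$. This covers the directed ring.

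A tree with couplings in both directions also has width one. After choosing a root, one joins each vertex successively with the complete subtrees below it.

Suppose next that every vertex has at least two in-neighbors other than itself. Then every two-element set has $\delta=2$, so $\operatorname{wd}(G)\ge2$. By Theorem 3.7, none of these networks has an exact $1$-test. For the bidirectional ring with $N\ge3$ the width equals two, because arcs have at most two boundary vertices.

In the complete graph, $\delta(X)=|X|$ for every proper subset $X$. Hence $\operatorname{wd}(G)=\lceil N/2\rceil$. This value is attained by the test that searches over all of $\mathbb R^N_+$, with half of the coordinates in $u$ and half in $v$. So for the complete graph no formula has fewer arguments than the definition of (SGC) itself. In the maximization case $d=1$ suffices for every $N$.

### 5.2 A biochemical control circuit

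The perturbed circuit in [10] has the gain matrix
$$\Gamma=\begin{pmatrix}\gamma_{11}&0&\gamma_{13}\\ \gamma_{21}&\gamma_{22}&0\\ \gamma_{31}&\gamma_{32}&\gamma_{33}\end{pmatrix}.$$
Its graph has width one. Write $\gamma^\sharp(t)=\sup\{r\ge0:r\le\gamma(r)+t\}$ and put
$$a=\gamma_{22}^\sharp\circ\gamma_{21},\qquad b=\gamma_{33}^\sharp\circ(\gamma_{31}+\gamma_{32}\circ a).$$
When it is finite, $(t,a(t),b(t))$ is the largest vector $s$ with $s_1=t$ and $s_i\le\Gamma_i(s)$ for $i=2,3$. As in Proposition 3.1, (SGC) holds if and only if $a$ and $b$ are finite, $a(0)=b(0)=0$, and
$$\gamma_{11}(t)+\gamma_{13}(b(t))<t\qquad\text{for all }t>0 .$$

The arXiv version of [10] uses $\gamma_{22}(r)=0.001\,r^{0.9}$. This gives $a(0)=10^{-30}$, so (SGC) fails. The iterates of the decay point computed there stay above $10^{-30}e_2$, and so they do not converge to zero as stated. The exact test detects this failure, which lies far below the usual numerical tolerances.

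## 6 Conclusions

For additive gains on a strongly connected graph, the least number of arguments in an exact small gain test, in the sense of Definition 1.3, equals the width of the graph. Already for three mutually coupled systems, the numerical search for decay points of prescribed norm cannot be replaced by a one-variable formula valid for all admissible gains. A fixed multiplicative margin restores a scalar criterion and finite constructions of decay points and Lyapunov functions.

Several questions remain open. We have not shown that $d=\operatorname{wd}(G)$ also suffices for a formula for an $\Omega$-path. The lower bound is proved for semialgebraic auxiliary functions only. Finally, the bounds in Section 4 are at least exponential in $N$, and we do not know whether decay points can be found with a number of evaluations that is polynomial in $N$ and independent of the gains.

## References

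[1] R. Abraham and J. Robbin. *Transversal Mappings and Flows*. Benjamin, 1967.

[2] V. Dalmau, Ph. G. Kolaitis, and M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. In *Proc. CP 2002*, LNCS 2470.

[3] S. Dashkovskiy and M. Kosmykov. Reduction of the small gain condition for large-scale interconnections. arXiv:1206.6696.

[4] S. Dashkovskiy, M. Kosmykov, and F. Wirth. A small gain condition for interconnections of ISS systems with mixed ISS characterizations. arXiv:1006.2360.

[5] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth. An ISS small gain theorem for general networks. *Math. Control Signals Systems* 19, 2007.

[6] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM J. Control Optim.* 48, 2010.

[7] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 1986.

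[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] A. Gabrielov. Complements of subanalytic sets and existential formulas for analytic functions. *Invent. Math.* 125, 1996.

[10] R. Geiselhart and F. Wirth. Numerical construction of LISS Lyapunov functions under a small gain condition. arXiv:1105.1922.

[11] Z.-P. Jiang and T. Liu. Three decades of the nonlinear ISS small-gain theorem: theory, methodologies and applications. arXiv:2612.33852.

[12] Z.-P. Jiang, A. R. Teel, and L. Praly. Small-gain theorem for ISS systems and applications. *Math. Control Signals Systems* 7, 1994.

[13] I. Karafyllis and Z.-P. Jiang. A vector small-gain theorem for general non-linear control systems. *IMA J. Math. Control Inform.* 28, 2011.

[14] C. Kawan. The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces. arXiv:2503.03925.

[15] C. Kawan and M. Zamani. A small-gain theory for infinite networks via infinite-dimensional gain operators. arXiv:2112.05809.

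[16] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[17] S. Randriambololona. O-minimal structures: low arity versus generation. arXiv:1303.4419.

[18] N. Robertson and P. D. Seymour. Graph minors X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52, 1991.

[19] B. S. Rüffer and F. R. Wirth. Stability verification for monotone systems using homotopy algorithms. arXiv:1005.0741.

[20] B. S. Rüffer. Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space. *Positivity* 14, 2010.

[21] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control* 34, 1989.

[22] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
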